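# Limit Sets in Distributed Estimation When Agents Keep Their Data but Forget Their Messages

Claude

*Autonomous unpublished manuscript*

*Abstract*—We consider agents with a common prior who take turns announcing their conditional expectations of a square integrable random vector. Each agent makes one observation and never forgets it. He remembers his previous announcement and the latest message, but every message is eventually forgotten. Such agents are known to agree asymptotically, and to converge when all variables are jointly Gaussian. We determine exactly which sets of random variables can be the set of mean square limit points of their announcements, when the observations may have any joint distribution. The answer does not depend on the number of agents (at least two) or on how slowly they forget. In particular, for suitable dependent observations, no subsequence of the announcements converges in probability. On the other hand, the announcements always converge in distribution, and they converge almost surely if all observations but one are discrete.

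## I. INTRODUCTION

Suppose that $N$ agents share a probabilistic model, hold different observations, and wish to estimate the same random vector. They speak in turn, and each announces his conditional expectation given what he knows. Following Aumann [1], this process was studied by Geanakoplos and Polemarchakis [2] and by Borkar and Varaiya [3]. If nothing is forgotten, the estimates of each agent form a martingale, and all of these martingales have the same limit.

Tsitsiklis and Athans [4] allowed the agents to forget. They showed that, with regular communications, disagreement still vanishes if each agent remembers his last decision and the last message received. They noted that this does not establish convergence. They did obtain convergence, and to the centralized estimate, when all variables are jointly Gaussian and each agent remembers his own observations [4, Theorem 8]. Mossel and Tamuz [5] reached a similar conclusion for a related Gaussian scheme. For agents who pass on linear least squares predictions, Kearns, Roth, and Ryu [6] bounded the excess error, and Bateni et al. [7] proved geometric convergence when there are finitely many features. These convergence results rest on linearity.

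We ask what the retained observations accomplish without linearity. *If agents keep their data but eventually forget every message, which sets can be the set of limit points of their common estimate?* We are not aware of earlier work on this question.

Section III gives a complete answer. The limit points must be calibrated estimates with a common distribution. Unless the agents never depart from the prior mean, both properties must also hold conditionally on some binary signal that is correlated with the unknown vector, however weakly. We show that there is no further restriction, apart from closedness and separability. Section IV draws some consequences. For example, the common estimate of a normal random variable may sweep the whole real line infinitely often. Section V shows that agreement itself can fail if the time between communications is unbounded.

Two other lines of work are close to ours. Di Tillio, Lehrer, and Samet [8] characterize the realized sequences of opinions that are possible under perfect memory, where convergence is not in doubt. It is also known that products of projections can diverge by taking many small steps [9], and that repeated conditioning can carry a bounded random variable close to any other with the same distribution [10]. In the last two results the operators are chosen freely and act on the previous iterate. Here the vector being estimated is fixed, and the σ-fields are generated by the agents' own messages.

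Our construction borrows three ideas. Directed motion crosses a cycle much faster than a random walk does [11]. A process can look like a random walk over short intervals and behave differently over long ones [12]. A one-time pad reveals nothing without its key [13].

The observations that we construct are dependent, and the construction relies on exact transmission of real numbers. The results therefore describe what can be guaranteed for the scheme, rather than its behavior on a typical problem.

### Motivation

There is good reason to expect convergence. No new data arrive, none are lost, and the mean square error never increases. Moreover, an agent's memory may be allowed to grow without bound, so long as each message is dropped at some time. It is thus useful to know whether a long memory is an adequate substitute for a perfect one, and whether close agreement means that the estimate has settled. In general, neither is true.

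## II. MODEL FORMULATION

Let $x$ be a square integrable $\mathbb R^d$-valued random vector on $(\Omega,\mathcal F,P)$. We normalize it to have zero mean and nonsingular covariance. We write $|\cdot|$ for the Euclidean norm and $\|f\|=(E|f|^2)^{1/2}$.

There are $N\ge2$ agents. Agent $i$ observes a real random variable $y^i$. The observations may be defined on an *extension* of $(\Omega,\mathcal F,P)$, that is, they may involve additional randomness. Time $n\geq 1$ is a *turn* of the agent $i(n)\equiv n\pmod N$, who announces

$$u_n=E[x\mid\mathcal F_n],\qquad \mathcal F_n=\sigma\big(y^{i(n)},\ u_m: m\in S_n\big).\tag{1}$$

The deterministic set $S_n\subset\{1,\dots,n-1\}$ lists the announcements available to him. We call $\{u_n\}$ a *dialogue*.

*Assumption 1 (Recent Messages Remembered):* $S_n$ contains each of $n-1$ and $n-N$ that is positive.

*Assumption 2 (Old Messages Forgotten):* $\min S_n\to\infty$.

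Under Assumption 1, the scheme is an instance of the model of [4] with imperfect memory and own data remembered (Assumptions 4 and 6 there). Two cases are of particular interest.

*1) Ring Protocol:* $S_n=\{n-N,n-1\}$ for $n>N$. Each agent hears only his predecessor.

*2) Sliding Window:* $S_n=\{m(n),\dots,n-1\}$, where $m$ is nondecreasing. Announcements are public. Assumption 2 holds whenever $m$ is unbounded, however slowly it grows.

A *limit point* of a sequence of random vectors is the mean square limit of a subsequence, and the *limit set* is the set of all limit points. Since $\{|u_n|^2\}$ is uniformly integrable, convergence in probability would give the same limit set for a dialogue. A random vector $f$ is *calibrated* if $E[x\mid f]=f$.

## III. CONVERGENCE AND LIMIT SET RESULTS

Assumption 1 is in force in this section and the next. Proofs are given in the Appendix. We begin with the properties that every dialogue has. Part a) below follows from the argument used in [4].

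**Theorem 1:** For any observations and any agent $i$:

a) $\sum_{n\geq2}\|u_n-u_{n-1}\|^2\le\|x\|^2$. In particular, $u_n-u_{n-1}\to0$ almost surely and in the mean square.

b) The conditional distribution of $u_n$ given $y^i$ converges weakly, almost surely.

c) Every limit point $f$ has the limit in b) as its conditional distribution given $y^i$, and satisfies $E[x\mid y^i,f]=f$.

Convergence in distribution can be strengthened if one agent faces only countably many possibilities.

**Theorem 2:** Suppose that, for some $i$, the conditional distribution of $(y^1,\dots,y^N)$ given $y^i$ is almost surely purely atomic. Then $u_n$ converges almost surely and in the mean square. This is the case if all observations but at most one take countably many values.

We now express the restrictions of Theorem 1 without reference to the observations.

*Definition:* An *anchor* for a set $K\subset L_2(\Omega,\mathcal F,P;\mathbb R^d)$ is a bounded real random variable $h$ on $\Omega$, with $E[hx]\ne0$, such that

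$$E[\chi\,\psi(f)(x-f)]=0,\qquad E[\chi\,\psi(f)]=E[\chi\,\psi(g)]\tag{2}$$

for $\chi=1$ and $\chi=h$, for all $f,g\in K$, and for all bounded Borel $\psi:\mathbb R^d\to\mathbb R$.

After scaling, $h$ is the conditional mean of a $\pm1$-valued signal correlated with $x$. Condition (2) says that, given either value of this signal, the members of $K$ are calibrated and identically distributed.

The set $\{0\}$ is the limit set when the agents observe nothing. Our main result describes all other nonempty limit sets.

**Theorem 3:** Fix $N\geq2$ and sets $S_n$ satisfying Assumptions 1 and 2. Let $K\subset L_2(\Omega,\mathcal F,P;\mathbb R^d)$ be nonempty and different from $\{0\}$. There exist observations, on an extension of the probability space, whose dialogue has limit set exactly $K$ if and only if $K$ is closed, is separable, and has an anchor.

Sufficiency follows from the next theorem, which also allows us to prescribe the order in which estimates are visited.

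**Theorem 4:** Let Assumptions 1 and 2 hold, and let $f_1,f_2,\dots$ be a sequence whose set of terms has an anchor. There exist observations, on an extension of the probability space, and deterministic times $n_1<n_2<\cdots$ such that $\|u_{n_j}-f_j\|\to0$ and the sequences $\{u_n\}$ and $\{f_j\}$ have the same limit set.

The proof has two parts. The first constructs a sequence of estimates that behaves as a Markov martingale over any three consecutive steps, but travels from $f_j$ to $f_{j+1}$. We represent an estimate by a point on a cycle of length $M$ and use $T$ steps, where $M\ll T\ll M^2$. A random walk covers a negligible part of the cycle in that time. A directed trip takes only $O(M)$ steps, so if it starts at a random time it hardly affects the distribution of any three consecutive positions. Its small effect can be canceled exactly.

The second part makes the agents produce this sequence from fixed data. Each agent holds his future estimates in encrypted form, and his predecessor holds the keys. A key is also the reliability of a weak signal about $x$, so its owner discloses it merely by announcing his conditional expectation. Once that signal is superseded and the message is forgotten, the encrypted estimate is again useless.

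*Remark:* The proof of Theorem 4 does not use the condition $n-N\in S_n$. It therefore also covers agents who know only their own data and the latest message, as in the numerical experiments of [4].

## IV. GAUSSIAN AND BINARY EXAMPLES

Assumption 2 is also in force in Corollaries 1–3. The first shows that the limit set can be empty, and that joint normality in [4, Theorem 8] cannot be weakened to normality of each variable.

**Corollary 1:** Let $x$ be standard normal. There exist observations, each of them standard normal, such that no subsequence of $\{u_n\}$ converges in probability and, almost surely, every real number is an accumulation point of the realized sequence of announcements.

For sliding windows this gives a dichotomy. If $m(n)$ is bounded, each agent's σ-fields eventually increase, and the dialogue converges by the martingale convergence theorem and Theorem 1a). If $m(n)$ is unbounded, Corollary 1 applies. Thus convergence is guaranteed for all problems exactly when the agents eventually stop forgetting.

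Now let $x=\pm1$ with equal probabilities, so that the agents are assessing the probability of an event. Fix $\epsilon\in(0,1)$.

**Corollary 2:** There exist observations such that $|u_n|\le2\epsilon$ almost surely for all $n$, although $x$ is almost surely determined by the sequence $\{u_n\}$.

An outsider who records this conversation learns the truth, while the participants remain almost completely uncertain.

The last example shows that the existence of an anchor is a real restriction. Let $b_0,b_1,\dots$ be $\pm1$-valued signals, conditionally independent given $x$, with $E[b_j\mid x]=\epsilon x$. The estimates $E[x\mid b_j]=\epsilon b_j$ are calibrated and identically distributed.

**Corollary 3:** For every finite $k\geq1$, the set $\{\epsilon b_1,\dots,\epsilon b_k\}$ is the limit set of some dialogue. No dialogue has infinitely many of the $\epsilon b_j$ as limit points.

## V. A MODEL WITH IRREGULAR COMMUNICATIONS

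So far the agents have spoken in a fixed cyclic order. With perfect memory, agreement requires only that the links used infinitely often form a strongly connected graph [3], [4]. The agreement theorem for imperfect memory [4, Theorem 1] assumes in addition that the time between transmissions on these links is bounded. This assumption cannot be dropped, even if the agents keep their data. In the next statement, $u_n^i$ is the current estimate of agent $i$ at time $n$.

**Theorem 5:** There is a problem with six agents, a standard normal $x$, and deterministic communications without delays, with the following properties. The links used infinitely often form a strongly connected graph. Every agent remembers his observation, his last estimate, and the last message received. Nevertheless,

$$\liminf_{n\to\infty}\ \max_{i,l}\|u_n^i-u_n^l\|^2\ge 2/9 .$$

## VI. CONCLUSIONS

Agents who take turns, and who remember their observations and the most recent estimates, reach a consensus whose distribution settles. The consensus itself settles if all observations but one are discrete. If the observations are arbitrary and every message is eventually forgotten, then any nonempty closed separable set with an anchor can be its limit set, whatever the rate of forgetting.

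We have treated only the mean square cost. We do not know the corresponding characterization for other convex costs, or for observations that are required to be mutually independent.

## APPENDIX

*Proof of Theorem 1:* Since $u_{n-1}$ is $\mathcal F_n$-measurable,
$$\|x-u_{n-1}\|^2=\|x-u_n\|^2+\|u_n-u_{n-1}\|^2.$$
Summing gives a).

Let $n$ be a turn of agent $i$. Both $y^i$ and $u_n$ are measurable with respect to $\mathcal F_n$ and to $\mathcal F_{n+N}$. Therefore

$$E[u_{n+N}\mid y^i,u_n]=E[x\mid y^i,u_n]=u_n.\tag{3}$$

If $\varphi$ is convex and Lipschitz, Jensen's inequality shows that $E[\varphi(u_n)\mid y^i]$ is nondecreasing along the turns of $i$ and bounded by $E[\varphi(x)\mid y^i]$. Hence it converges almost surely.

Every smooth compactly supported function is a difference of two such $\varphi$, since adding a large multiple of $(1+|v|^2)^{1/2}$ makes it convex. The conditional distributions are tight, because $E[|u_n|^2\mid y^i]\le E[|x|^2\mid y^i]$. Using a countable dense family of test functions, we obtain b) along the turns of $i$. Part a) extends it to all $n$.

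By a), any limit point $f$ is an almost sure and mean square limit along a subsequence of the turns of $i$. This identifies its conditional distribution. By (3), $E[\chi(y^i)\psi(u_n)(x-u_n)]=0$ for bounded Borel $\chi$ and bounded continuous $\psi$. Passing to the limit completes c). □

*Proof of Theorem 2:* Each $u_n$ is a Borel function of $y=(y^1,\dots,y^N)$. Condition on a value of $y^i$ outside a null set, and let $\nu$ be the limit in Theorem 1b). Let $z$ be a value of $y$ with conditional probability $p>0$.

By tightness, the sequence $u_n(z)$ is bounded. Its increments tend to zero, so its set of accumulation points is connected. Every closed ball about an accumulation point has $\nu$-measure at least $p$, by weak convergence. Thus each accumulation point is an atom of $\nu$ of mass at least $p$. There are finitely many such atoms, so $u_n(z)$ converges. Uniform integrability gives mean square convergence. □

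The next two lemmas prove Theorem 4. A *fair sign* is a random variable equal to $\pm1$ with equal probabilities.

**Lemma 1:** Let $\{f_j\}$ have an anchor. On an extension of the probability space there exist a fair sign $\zeta$ with $E[\zeta x]\ne0$ and finite-valued random variables $I_0,I_1,\dots$, with $I_0$ constant, such that the following hold for $t\ge1$.

a) $P(I_{t+1}=b\mid\zeta,I_{t-1},I_t)=p_t(I_t,b)$, where $p_t$ is a stochastic matrix with positive entries.

b) $E[x\mid\zeta,I_{t-1},I_t,I_{t+1}]=v_{t+1}(\zeta,I_{t+1})$. For $s=\pm1$, the functions $v_t(s,\cdot)$ are nonconstant and satisfy $v_t(s,a)=\sum_bp_t(a,b)v_{t+1}(s,b)$.

c) The sequence $g_t=v_t(\zeta,I_t)$ has the same limit set as $\{f_j\}$, and $\|g_{t_j}-f_j\|\to0$ for some $t_1<t_2<\cdots$.

*Proof:*

*Step 1 (A common parametrization).* Center and scale the anchor so that $Eh=0$ and $|h|\le1/2$. Adjoin a sign $\zeta$ with $E[\zeta\mid\mathcal F]=h$. It is fair, and $E[\zeta x]=E[hx]\ne0$.

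Given $\zeta=s$, the probability measure on $\mathcal F$ is $(1+sh)P$, which is equivalent to $P$. By (2), $E[x\mid\zeta,f_j]=f_j$, and the distribution of $f_j$ given $\zeta=s$ does not depend on $j$. This distribution is not a point mass, because $E[hf_j]=E[hx]\neq0$. Write it as the image of Lebesgue measure on $[0,1)$ under a Borel map $Q(s,\cdot)$.

Using independent randomization, draw $U_j$ from the conditional distribution of a uniform variable $U$ given $Q(\zeta,U)=f_j$. Then $U_j$ is uniform and independent of $\zeta$, and

$$E[x\mid\zeta,U_j]=f_j=Q(\zeta,U_j).\tag{4}$$

Let $\mathcal G$ be generated by $\mathcal F$, $\zeta$, and all the $U_j$.

Put $\bar x=(1,x)\in\mathbb R^{d+1}$. For large $c$, the matrix $\Gamma=E[\bar x\bar x^T1_{\{|x|\le c\}}\mid\zeta]$ is invertible for both values of $\zeta$. The bounded vector $\phi=\Gamma^{-1}\bar x1_{\{|x|\le c\}}$ then satisfies

$$E[\bar x\phi^T\mid\zeta]=\text{identity}.\tag{5}$$

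Below, $C$ denotes constants that depend only on $\|x\|$ and the bound on $\phi$.

*Step 2 (A reference chain).* Let $R_1\geq2$ be a large integer, and set $t_1=1$ and

$$R_{j+1}=R_j^9,\quad M_j=R_j^8,\quad T_j=R_j^{14},\quad t_{j+1}=t_j+T_j+2M_j+2.$$

*Stage $j$* consists of the times $t_j\le t\le e_j:=t_{j+1}-1$. There are at most $2T_j$ of them.

On a separate probability space we define a Markov chain $\{J_t\}$ with $J_0=0$. For $t$ in stage $j$, $J_t$ is uniform on $\{0,\dots,M_j-1\}$, with arithmetic modulo $M_j$. The chain is specified by its backward transitions.

- If $t<e_j$, then with probability $R_j^{-15}$ we draw $J_t$ uniformly. Otherwise we add to $J_{t+1}$ an independent uniform element of $\{-1,0,1\}$.
- If $t=e_j$, then with probability $R_j^{-1}$ we draw $J_t$ uniformly. Otherwise $J_t=\lfloor J_{t+1}M_j/M_{j+1}\rfloor$.

These transitions carry uniform distributions to uniform distributions, so the chain exists. Its forward transition matrices $p_t$ have positive entries.

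View $J_t/M_j$ as a point of the circle $\mathbb R/\mathbb Z$. Going back from $t_{j+1}$ to any time in stage $j$, a uniform draw occurs with probability at most $3/R_j$. The small steps move the point by a mean distance of at most $\sqrt{2T_j}/M_j=\sqrt2/R_j$, and rounding moves it by at most $1/M_j$. Hence these points converge in mean to a uniform random variable $\Theta$, and

$$E\,\mathrm{dist}(J_t/M_j,\Theta)\le C/R_j\qquad(t\text{ in stage }j).\tag{6}$$

At time $t_{j+1}$ this bound is $C/(R_jM_j)=o(1/M_j)$. Since $\Theta$ is uniform, it follows that

$$P\big(J_{e_j}=\lfloor M_j\Theta\rfloor\big)\to1.\tag{7}$$

Define $v_t(s,a)=E[Q(s,\Theta)\mid J_t=a]$. The Markov property gives the recursion in b). Let
$$\epsilon_t=\max_s\|v_t(s,J_t)-Q(s,\Theta)\|.$$
For any continuous $q$ on the circle, the norm on the right is at most
$$\|q(J_t/M_j)-q(\Theta)\|+\|q(\Theta)-Q(s,\Theta)\|.$$
By (6) and the density of continuous functions, $\epsilon_t\to0$. For the same reason, $\sup_{t\ge1}\epsilon_t$ is as small as we wish if $R_1$ is large. In particular, we can make every $v_t(s,\cdot)$, $t\geq1$, nonconstant.

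Let $B^\theta$ be the distribution of the chain given $\Theta=\theta$. Since $\Theta$ is a tail variable, $B^\theta$ is Markov with the same backward transitions, for almost every $\theta$. Let $\pi_t$ and $B_t^\theta$ be the unconditional and conditional distributions of $(J_{t-1},J_t,J_{t+1})$, and write $w=(w_1,w_2,w_3)$ for a value of this triple. If all three times lie in stage $j$, the uniform draw at $e_j$ gives

$$B_t^\theta(w)\ge\pi_t(w)/R_j.\tag{8}$$

By (4) and the Markov property, for all $t$ and $l$,

$$E[\bar x\,B_t^{U_l}(w)\mid\zeta]=\pi_t(w)\big(1,v_{t+1}(\zeta,w_3)\big).\tag{9}$$

The right-hand side does not depend on $l$.

*Step 3 (Switching from $f_j$ to $f_{j+1}$).* Fix stage $j$ and drop the subscript from $R,M,T$. Given $\mathcal G$, draw independently:

- paths $A\sim B^{U_j}$ and $A'\sim B^{U_{j+1}}$;
- a time $\tau$, uniform on $\{t_j+1,\dots,t_j+T\}$;
- a point $V$, uniform modulo $M$.

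Let $\Delta,\Delta'\in\{0,\dots,M-1\}$ be the residues of $V-A_\tau$ and $V-A'_{\tau+2M}$. Define $Z_t=A_t$ for $t\le\tau$ and $Z_t=A'_t$ for $t\ge\tau+2M$. Join these pieces through $V$ by setting, for $0\le k\le M$,

$$Z_{\tau+k}=A_\tau+\lfloor k\Delta/M\rfloor,\qquad Z_{\tau+2M-k}=A'_{\tau+2M}+\lfloor k\Delta'/M\rfloor.$$

The steps of this bridge lie in $\{-1,0,1\}$. Each of $\Delta,\Delta'$ is conditionally uniform, so

$$P(Z_{\tau+k}=a\mid\mathcal G,A,A',\tau)\le\frac{2}{\min(k,2M-k)},\qquad 0<k<2M.\tag{10}$$

For $t$ in stage $j$, let $H_t$ be the distribution of $(Z_{t-1},Z_t,Z_{t+1})$ given $\mathcal G$. Call a value of $\tau$ *bad* for $t$ if $t-2M\le\tau\le t$. Given any other value, the triple has distribution $B_t^{U_j}$ or $B_t^{U_{j+1}}$. The bad values have total probability at most $(2M+1)/T\le1/2$. There are none at the ends of the stage, where

$$H_{t_j}=B_{t_j}^{U_j},\qquad H_{e_j}=B_{e_j}^{U_{j+1}}.\tag{11}$$

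It follows that the family $\{H_t\}$ is *consistent*, also across stages: the marginal of $H_t$ on its last two coordinates equals that of $H_{t+1}$ on its first two.

*Step 4 (Exact correction).* For $t$ in stage $j$, define

$$D_t(w)=E\big[\bar x\big(H_t(w)-B_t^{U_j}(w)\big)\mid\zeta\big],\qquad \Lambda_t(w)=H_t(w)-\phi^TD_t(w).$$

By (9), only bad values of $\tau$ contribute to $D_t$. In particular, $D_t=0$ at $t=t_j$ and at $t=e_j$. For $t_j<t<e_j$ we claim that

$$|D_t(w)|\le CM^{3/2}T^{-1}\pi_t(w)=CR^{-2}\pi_t(w).\tag{12}$$

Let $\kappa$ be the backward transition matrix inside the stage. Then $\pi_t(w)=\kappa(w_3,w_2)\kappa(w_2,w_1)/M$, and $\kappa\ge1/4$ on steps in $\{-1,0,1\}$. Given $\zeta$, each $A_k$ in the stage is uniform. The Cauchy–Schwarz inequality therefore gives

$$E[|\bar x|1_{\{A_k=a\}}\mid\zeta]\le CM^{-1/2},\tag{13}$$

and the same bound holds for $A'$. Each value of $\tau$ has weight $1/T$, and there are three kinds of contribution.

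1) The subtracted term occurs for at most $2M+1$ bad values. By (13) at time $t+1$ and the backward Markov property, each occurrence is at most $CM^{1/2}\pi_t(w)$.

2) If $\tau=t$, the triple can equal $w$ only if $(A_{t-1},A_t)=(w_1,w_2)$ and $\kappa(w_3,w_2)\ge1/4$. By (13), the contribution is at most $CM^{-1/2}\kappa(w_2,w_1)\le CM^{1/2}\pi_t(w)$. If $\tau=t-2M$, the same argument applies with $(A'_t,A'_{t+1})=(w_2,w_3)$ and $\kappa(w_2,w_1)\geq1/4$.

3) If $t-2M<\tau<t$, the triple lies on the bridge and can equal $w$ only if $\pi_t(w)\ge1/(16M)$. By (10), these values together contribute at most $C\log M\le CM(\log M)\pi_t(w)$.

Adding and dividing by $T$ proves (12).

At the same times $t$, (8) gives $H_t(w)\ge\pi_t(w)/(2R)$. Thus, if $R_1$ is large enough,

$$\Lambda_t(w)\ge H_t(w)/2\qquad\text{for all }t,w.\tag{14}$$

Since $\sum_wD_t(w)=0$, each $\Lambda_t$ is a probability distribution. The family $\{\Lambda_t\}$ is consistent. Within a stage this follows from linearity, and between stages it follows from (11) and the vanishing of $D_t$.

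Given $\mathcal G$, draw $(I_0,I_1,I_2)$ from $\Lambda_1$. Then draw each $I_{t+1}$ from the conditional distribution of $w_3$ under $\Lambda_t$, given $(w_1,w_2)=(I_{t-1},I_t)$. By consistency, $(I_{t-1},I_t,I_{t+1})$ has conditional distribution $\Lambda_t$ for every $t$. By (5) and (9),

$$E[\bar x\,\Lambda_t(w)\mid\zeta]=\pi_t(w)\big(1,v_{t+1}(\zeta,w_3)\big).$$

The first coordinate of this identity proves a), and the remaining ones prove b).

*Step 5 (Limit points).* By (4) and (11), $\|g_{t_j}-f_j\|\le\epsilon_{t_j}\to0$. It remains to show that any limit point $g$ of $\{g_t\}$ is a limit point of $\{f_j\}$.

We first show that $g$ is $\mathcal G$-measurable. Let $e=e_j$. The distribution $\Lambda_e=B_e^{U_{j+1}}$ is Markov. Hence, given $\mathcal G$ and $I_e$, the variables $I_t$ with $t>e$ are independent of those with $t<e$. Since $g$ is a function of $\zeta$ and the former,

$$E[g\mid\mathcal G,I_0,\dots,I_e]=E[g\mid\mathcal G,I_e].$$

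As $j\to\infty$, the left-hand side converges to $g$. The right-hand side agrees with a $\mathcal G$-measurable variable on the event $\{I_e=\lfloor M_jU_{j+1}\rfloor\}$, whose probability tends to 1 by (7). So $g$ is $\mathcal G$-measurable.

Now let $t$ lie in stage $j$. The values of $\tau$ that are not bad have probability at least $1/2$. Thus $H_t\ge B_t^{U_l}/4$ for some deterministic $l=l(t)\in\{j,j+1\}$. By (14) and the $\mathcal G$-measurability of $g$,

$$8\|g_t-g\|^2\ge E\sum_wB_t^{U_l}(w)\,|v_t(\zeta,w_2)-g|^2.$$

If $g$ is replaced by $f_l$, the right-hand side is at most $\epsilon_t^2$. The triangle inequality gives $\|f_{l(t)}-g\|\le\epsilon_t+\sqrt8\,\|g_t-g\|$. Since $l(t)\to\infty$, c) follows. □

**Lemma 2:** Let Assumptions 1 and 2 hold, and let $\zeta$, $I_t$, $g_t$ be as in Lemma 1. There exist observations, on a further extension, and a partition of $\{2,3,\dots\}$ into consecutive nonempty finite intervals $E_1,E_2,\dots$, such that $|u_n-g_t|\le1/t$ almost surely for $n\in E_t$.

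*Proof:* Put $E_0=\{1\}$. By Assumption 2, we can choose the intervals long enough that $S_n\subset E_{t-1}\cup E_t$ whenever $n\in E_t$ and $t\ge1$. Write $L_t=(\zeta,I_t)$.

*Step 1 (Weak signals).* Let $t\ge1$, and let $\ell=(s,a)$ be a value of $L_t$. Choose a coordinate vector $\mathbf e$ such that $\mathbf e^Tv_{t+1}(s,\cdot)$ is nonconstant. For a number $\gamma_t(\ell)>0$, set

$$\eta_t(\ell,b)=\gamma_t(\ell)\,\mathbf e^T\big(v_{t+1}(s,b)-v_t(\ell)\big),\qquad \delta_t(\ell)=\sum_bp_t(a,b)\,\eta_t(\ell,b)\,v_{t+1}(s,b).$$

Then $\sum_bp_t(a,b)\eta_t(\ell,b)=0$. Also $\delta_t(\ell)\ne0$, because $\mathbf e^T\delta_t(\ell)$ is $\gamma_t(\ell)$ times a positive variance. We take $\gamma_t(\ell)$ small enough that $|\eta_t|\le1$ and $|\delta_t|\le1/t$. One more condition will be imposed in Step 2.

Let $\xi_0=\zeta$. Using independent randomization, draw signs $\xi_t$ with conditional means $\eta_t(L_t,I_{t+1})$. The sign $\xi_{t-1}$ is a randomized function of $(L_{t-1},L_t)$. Hence Lemma 1a) and b) show that $\xi_t$ is fair given $(L_{t-1},\xi_{t-1},L_t)$, and that

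$$E[x\mid L_{t-1},\xi_{t-1},L_t,\xi_t]=v_t(L_t)+\xi_t\delta_t(L_t).\tag{15}$$

For each $t\ge0$, adjoin an independent Poisson process on $(0,1]$ with intensity $dr/(2r)$. Let $\rho_t(r)$ be $+1$ or $-1$ according as the number of its points in $[r,1]$ is even or odd. Then $E\rho_t(r)=r$, and the ratios $\rho_t(r')/\rho_t(r)$, $r'<r$, are jointly independent of $\rho_t(r)$. Let $\mathcal W$ be generated by $\mathcal F$ and all the variables adjoined so far.

*Step 2 (Keys and observations).* For $n\in E_t$, $t\ge1$, identify the finite set of pairs $(\ell,\pm1)$, where $\ell$ is a value of $L_t$, with a cyclic group $G_n$. Let the *keys* $k_n$, $n\ge1$, be uniform on $G_{n+1}$, and independent of each other and of $\mathcal W$.

Let $r_n$ be a one-to-one function of $k_n$ with values in $\big(\frac n{n+1},\frac{n+1}{n+2}\big)$, so that $r_1<r_2<\cdots$. For $n\in E_t$, put

$$s_n=\xi_t\,\rho_t(r_n).$$

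Let $z_1=c_1=s_1$. For $n\ge2$, $n\in E_t$, let

$$z_n=(L_t,s_n)\in G_n,\qquad c_n=z_n+k_{n-1}.$$

The observation $y^i$ is the sequence of pairs $(k_n,c_n)$ over all turns $n$ of agent $i$, coded as one real number. Note that $z_n$ depends only on $\mathcal W$ and $k_n$.

We will prove that

$$u_1=r_1s_1E[\zeta x],\qquad u_n=v_t(L_t)+r_ns_n\delta_t(L_t)\quad(n\in E_t,\ t\ge1),\tag{16}$$

which implies the lemma.

We first arrange that each right-hand side is a one-to-one function of $(z_n,k_n)$. This is clear for $n=1$. For a fixed value $\ell$ of $L_t$, it holds because $\delta_t(\ell)\ne0$. Choose the numbers $\gamma_t(\ell)$ one $\ell$ at a time. Each possible coincidence with a value belonging to an earlier $\ell$ excludes at most one choice. Since $E_t$ is finite, there are finitely many of these, and all can be avoided.

*Step 3 (Verification).* Suppose that (16) holds before time $n$, and let $i=i(n)$. Then $\mathcal F_n$ is generated by $y^i$ and the pairs $(z_m,k_m)$, $m\in S_n$.

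Consider the turns $m\ge2$ of agent $i$ with $m-1\notin S_n$. Since $N\ge2$, the key $k_{m-1}$ belongs to another agent, and it enters no generator of $\mathcal F_n$ other than $c_m$. Given $\mathcal W$ and all the other keys, these $c_m$ are therefore independent and uniform. They can be deleted without changing the conditional expectation of $x$.

For every other turn $m\ge2$ of agent $i$, we have $m\le n$ and the key $k_{m-1}$ is known. So $c_m$ can be replaced by $z_m$. This includes $m=n$.

It follows that $u_n=E[x\mid\mathcal F_n']$, where $\mathcal F'_n$ is generated by certain keys and certain $z_m$. The generators include $k_n$ and $z_n$.

If $n=1$, the only $z_m$ involved is $s_1=\zeta\rho_0(r_1)$. Since $\zeta$ is fair, its conditional mean given $s_1$ and the keys is $r_1s_1$. As $E[x\mid\zeta]=\zeta E[\zeta x]$, this proves (16) for $n=1$.

Now let $n\in E_t$, $t\ge1$. Every $z_m$ involved has $m\le n$ and $m\in\{1\}\cup E_{t-1}\cup E_t$. Hence $\mathcal F'_n$ is contained in the σ-field $\mathcal H_n$ generated by

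$$\text{all keys},\quad\rho_0,\quad\rho_{t-1},\quad L_{t-1},\quad\xi_{t-1},\quad L_t,\quad s_m\ \ (m\in E_t,\ m\le n).$$

Condition on the keys. The processes $\rho_0,\rho_{t-1}$ and the ratios $s_m/s_n$ ($m\in E_t$, $m<n$) are jointly independent of $(x,L_{t-1},\xi_{t-1},L_t,s_n)$, so they can be deleted. Given $(L_{t-1},\xi_{t-1},L_t)$, the sign $\xi_t$ is fair, and $s_n$ is its product with an independent sign of mean $r_n$. Therefore (15) gives

$$E[x\mid\mathcal H_n]=v_t(L_t)+r_ns_n\delta_t(L_t).$$

This is a function of $(z_n,k_n)$, so it is $\mathcal F_n'$-measurable and equals $u_n$. □

*Proof of Theorem 4:* Apply Lemmas 1 and 2, and choose $n_j\in E_{t_j}$. □

*Proof of Theorem 3:* Suppose that $K$ is the limit set of a dialogue. It is closed, and it is separable because it lies in the closure of a sequence.

If $E[x\mid y^i]=0$ for all $i$, then (1) gives $u_n=0$ by induction, contrary to $K\ne\{0\}$. Hence $E[x1_{\{y^i\in B\}}]\ne0$ for some $i$ and some Borel set $B$. By Theorem 1c), (2) holds for $\chi=1$ and for $\chi=1_{\{y^i\in B\}}$. Since $x$ and the members of $K$ are $\mathcal F$-measurable, $h=P(y^i\in B\mid\mathcal F)$ is an anchor.

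Conversely, take a sequence $\{f_j\}$ in $K$ that repeats every element of a countable dense subset of $K$ infinitely often. Its limit set is $K$, and Theorem 4 applies. □

*Proof of Corollary 1:* Adjoin standard normal variables $w_0,w_1,\dots$, independent of each other and of $x$. For $j\geq1$, let

$$f_j=E[x\mid x+w_0,\ x+w_j]=(2x+w_0+w_j)/3.$$

Then $h=\operatorname{sgn}(x+w_0)$ is an anchor, and we apply Theorem 4. Since $\|f_j-f_l\|^2=2/9$ for $j\ne l$, the limit set is empty.

Along a deterministic subsequence, $u_{n_j}-f_j\to0$ almost surely. Along that subsequence, the $w_j$ are almost surely unbounded above and below, and hence so is $u_n$. Its increments tend to zero, so it accumulates at every real number.

Finally, each $y^i$ in Lemma 2 has an atomless distribution, since it contains infinitely many independent uniform keys. A transformation that is one-to-one outside a null set makes it standard normal without changing (1). □

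*Proof of Corollary 2:* With $b_0,b_1,\dots$ as in Section IV, take

$$f_j=E[x\mid b_0,b_j]=\frac{\epsilon(b_0+b_j)}{1+\epsilon^2},\qquad j\geq1.$$

Then $h=b_0$ is an anchor, and we apply Theorem 4. Since $E[u_{n+1}\mid u_n]=u_n$, the sequence $E(|u_n|-2\epsilon)^+$ is nondecreasing. It tends to zero along $\{n_j\}$, so it vanishes identically.

Choose a subsequence along which $u_{n_j}-f_j\to0$ almost surely. By the law of large numbers, the averages of these $u_{n_j}$ converge almost surely to $\epsilon(b_0+\epsilon x)/(1+\epsilon^2)$. This number determines $x$. □

*Proof of Corollary 3:* Let $h=b_1+\cdots+b_k-(k-1)\epsilon x$. Then $E[h\mid x,b_j]=b_j$ for $1\leq j\le k$, which gives (2) and $E[hx]=\epsilon$. The first assertion follows from Theorem 3.

Suppose that infinitely many $\epsilon b_j$ are limit points of a dialogue. By Theorem 1c), $E[x-\epsilon b_j\mid y^i]=0$ for these $j$ and all $i$. Averaging over $j$ gives $(1-\epsilon^2)E[x\mid y^i]=0$. Then $u_n=0$ for all $n$, a contradiction. □

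*Proof of Theorem 5:* Take the dialogue of Corollary 1 for the ring protocol with $N=2$. Its times $n_j$ satisfy $\|u_{n_j}-u_{n_{j+1}}\|^2\to2/9$.

Form three pairs of agents, each with the same two observations, and let each pair carry out this dialogue at its own pace. When two pairs have completed the same number of steps, corresponding agents may exchange their estimates. These estimates are identical, so the exchange changes no agent's information.

Suppose that pairs 1 and 2 are at step $n_{j+1}$ and pair 3 is at step $n_j$. We proceed as follows.

1. Pairs 1 and 2 exchange estimates, and pair 1 advances to $n_{j+2}$.
2. Pair 3 advances to $n_{j+1}$.
3. Pairs 2 and 3 exchange estimates, and pair 2 advances to $n_{j+2}$.

This restores the initial arrangement with $j+1$ in place of $j$, and we repeat. The links used infinitely often form a strongly connected graph. At every moment, two of the pairs are resting at steps $n_l$ and $n_{l+1}$, for some $l\in\{j,j+1\}$. Their last speakers hold the estimates $u_{n_l}$ and $u_{n_{l+1}}$, which proves the bound. □
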